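\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathrm{I}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecw}{\mathbf{w}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\vecX}{\mathbf{X}}
\newcommand{\vecz}{\mathbf{z}}
\newcommand{\vecbeta}{\boldsymbol\beta}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A Short Proof for Robust and Sparse Estimation of Linear Regression
Coefficients with Heavy-tailed Noises and Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
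\maketitle

\begin{abstract}
Sasai (2022) bounded the error of a tractable sparse regression estimator for heavy-tailed
data with adversarial outliers. We give a short proof of that theorem, for the same estimator,
over the whole stated range of tuning parameters and with the stated constants.
The proof compares values of the objective function and needs only one empirical process.
It also shows that the eighth-moment assumption and the conditions on the size of the true
coefficient vector are unnecessary.
\end{abstract}

\section{Introduction}
Since the lasso \cite{Tib96}, $\ell_1$ penalization has been a basic tool for high-dimensional
regression. A more recent line of work asks for tractable estimators that remain accurate
under heavy tails and corrupted observations; see \cite{DK23} for an overview.

The present paper concerns a problem in which sparsity, heavy tails and corruption occur
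together. Let $(\vecx_i,\xi_i)\in\R^d\times\R$, $i=1,\dots,n$, be i.i.d., and let
$\vecbeta^*\in\R^d$ have at most $s$ non-zero entries, where $s\geq1$. After seeing this clean
sample, an adversary chooses a set $\mc{O}$ of $o$ indices. With
$\mc{I}=\{1,\dots,n\}\setminus\mc{O}$, the observations $(y_i,\vecX_i)$ satisfy
\begin{align}
\label{model}
\vecX_i=\vecx_i,\qquad y_i=\vecx_i^\top\vecbeta^*+\xi_i\qquad(i\in\mc{I}),
\end{align}
and they are arbitrary for $i\in\mc{O}$.

For Gaussian covariates, sparse regression with outliers was studied in
\cite{BDLS17,DT19,LSLC20}. For heavy-tailed covariates without sparsity, \cite{PJL25} proposed
filtering the covariates and then running Huber regression. Sasai \cite{Sas22} extended this
scheme to sparse $\vecbeta^*$, and it is the main theorem of that paper that we reprove.

We first state the result for one choice of the tuning parameters. The general form is
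Theorem \ref{t:main} in Section \ref{sec:results}. Let $\Sigma=\E\vecx_1\vecx_1^\top$, and let
$\rho^2$ and $\lambda_\Sigma^2$ be its largest and smallest eigenvalues. Throughout, $d\geq2$
and $0<\delta<1$.

\begin{theorem}
\label{t:intro}
Let $\vecx_1$ be centered, with $\lambda_\Sigma>0$ and
$\E(\vecx_1^\top\vecv)^4\leq K^4\{\E(\vecx_1^\top\vecv)^2\}^2$ for all $\vecv\in\R^d$.
Let $\xi_1$ be independent of $\vecx_1$, with $\E|\xi_1|\leq\sigma$ for some $\sigma>0$. Put
\begin{align}
\alpha=\sqrt{\frac{s\log(d/\delta)}{n}}+\sqrt{\frac{o}{n}},\qquad
C=8064\,K^5\frac{\rho}{\lambda_\Sigma}.
\end{align}
If $n\geq s^2\log(d/\delta)$ and $C\alpha\leq1$, then the efficiently computable estimator
$\hat{\vecbeta}$ of \cite{Sas22}, tuned as in Remark \ref{rem:rate}, satisfies
\begin{align}
\Prob\left\{\|\hat{\vecbeta}-\vecbeta^*\|_2\leq C\frac{\sigma}{\lambda_\Sigma}\,\alpha\right\}
\geq1-3\delta.
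\end{align}
\end{theorem}

This contains Theorem 1.1 of \cite{Sas22}, with $C_1=1$ and
$C_2=C\max\{1,\sigma/\lambda_\Sigma\}$ in the notation used there. That theorem additionally
assumes eighth moments and a sample size growing with $\|\vecbeta^*\|_1$.

The proof in \cite{Sas22} runs through eleven propositions. It bounds the gradient of the
loss at $\vecbeta^*$, deduces that the error lies in a cone, and proves restricted strong
convexity of the empirical Huber loss on that cone. The last step uses a cut-off quadratic,
fourth moments of the pruned covariates in sparse directions, Talagrand's concentration
inequality and two contraction arguments. Sampling, pruning and outliers are each handled twice,
once for the gradient and once for the curvature.

Two later papers treat the same problem, and both keep the division into gradient and
curvature. \cite{SF24} removes the eighth moments for a variant of the estimator and allows a
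restricted eigenvalue condition on $\Sigma$, but retains conditions on the size of
$\vecbeta^*$. \cite{LN24} uses a different filter and weaker moment assumptions, and obtains
error of order $\sigma\sqrt{\varepsilon}$ for an outlier fraction $\varepsilon$, whatever the
size of $\vecbeta^*$. It requires $n\gtrsim s^2\log(d)/\varepsilon$, so its bound does not give
the term $\sqrt{s\log(d/\delta)/n}$.

We dispense with the gradient bound, the cone and the empirical strong convexity, and we do not
use Talagrand's inequality. Instead we show directly that, on the boundary of one convex
neighborhood of $\vecbeta^*$, the objective is larger than at $\vecbeta^*$. Because the Huber
loss is Lipschitz, we can remove in turn the outliers, the sampling error and the pruning, each
exactly once. Curvature is then needed only for an expectation, in one fixed direction, with
unpruned covariates. There it follows from the kurtosis assumption and the Cauchy--Schwarz
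inequality.

The individual tools are known. Analyzing a penalized convex Lipschitz loss through one
localized process and a population curvature bound is the approach of \cite{vdG08} and
\cite{CLL20}, and \cite{Chi20} applied it when only the responses are corrupted.
Symmetrization and contraction inside an exponential moment is a textbook device
\cite[Chapter 9]{Wai19}. Localization to an intersection of two balls appears in
\cite{CLL20,Chi20,LN24}. The observation that pruning changes a residual only when it acts on
the support of $\vecbeta^*$ is used in \cite{LN24}, where such samples are counted as extra
outliers; we use it inside an expectation. Propositions \ref{p:gram} and \ref{p:out} condense
arguments of \cite{Sas22}, which build on \cite{FWZ21,PJL25}. Our contribution is an
arrangement of these tools that makes the hardest steps of the earlier proofs unnecessary.
The error bound relies on only two quoted results, Bernstein's inequality and the contraction
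principle, both stated in Section \ref{sec:proofs}.

Section \ref{sec:method} recalls the estimator and states the main theorem.
Section \ref{sec:key} lists the key propositions and derives the theorem from them.
All propositions are proved in Section \ref{sec:proofs}.

\section{Method}
\label{sec:method}
Algorithm \ref{alg} is the estimator of \cite{Sas22}. Its tuning parameters are positive
numbers $\tau$ (written $\tau_\vecx$ there), $r$, $\lambda_*$, $\tau_{suc}$, $\lambda_o$,
$\lambda_s$, and $\varepsilon\in[0,1/2)$.

\begin{algorithm}[ht]
\caption{ROBUST-SPARSE-ESTIMATION \cite{Sas22}}
\label{alg}
\begin{algorithmic}[1]
\STATE Clip every entry of the covariates (PRUNING).
\STATE Weight the samples by a semidefinite program (COMPUTE-WEIGHT).
\STATE Discard the samples of small weight (TRUNCATION).
\STATE Fit the remaining samples (WEIGHTED-PENALIZED-HUBER-REGRESSION).
\end{algorithmic}
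\end{algorithm}

For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the entrywise norms and
$\langle\cdot,\cdot\rangle$ is the trace inner product. Define
\begin{align}
L=\lambda_o\sqrt{n},\qquad q=\frac{\log(d/\delta)}{n},\qquad
\sigma_p=\max_{1\leq j\leq d}(\E|x_{1j}|^p)^{1/p}\quad(p=2,4).
\end{align}

\subsection{PRUNING}
For a real number $x$, let $\tilde{x}=\mathrm{sgn}(x)\min\{|x|,\tau\}$. Applying this map to
each entry gives $\tilde{\vecX}_i$ and $\tilde{\vecx}_i$. Since $z-1\leq z^2/4\leq z^3/4$ for
$z\geq1$, we have
\begin{align}
\label{clip}
|x-\tilde{x}|=\max\{|x|-\tau,0\}\leq\frac{|x|^3}{4\tau^2}.
\end{align}

\subsection{COMPUTE-WEIGHT}
Define
\begin{align}
\Delta&=\Big\{\vecw\in\R^n:\ \sum_{i=1}^nw_i=1,\ 0\leq w_i\leq\frac{1}{n(1-\varepsilon)}\Big\},
\qquad
\mathfrak{M}_r=\{M\succeq0:\ \mathrm{Tr}(M)\leq r^2\},\\
\Phi(\vecw)&=\max_{M\in\mathfrak{M}_r}
\Big\{\sum_{i=1}^nw_i\langle\tilde{\vecX}_i\tilde{\vecX}_i^\top,M\rangle-\lambda_*\|M\|_1\Big\}.
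\end{align}
This step finds a minimizer $\hat{\vecw}$ of $\Phi$ on $\Delta$. It returns $\hat{\vecw}$ if
$\Phi(\hat{\vecw})\leq\tau_{suc}$ and fails otherwise. The problem is a semidefinite program:
by the minimax theorem, $\Phi(\vecw)/r^2$ is the least $t\geq0$ such that
$\sum_iw_i\tilde{\vecX}_i\tilde{\vecX}_i^\top\preceq tI_d+U$ for some symmetric $U$ with
$\|U\|_\infty\leq\lambda_*$.

Its analysis needs one fact about the clean sample. Define
\begin{align}
\tilde{\Sigma}=\frac1n\sum_{i=1}^n\tilde{\vecx}_i\tilde{\vecx}_i^\top,\qquad
\gamma=\sigma_4^2\sqrt{q}+\tau^2q+\frac{2\sigma_4^4}{\tau^2}.
\end{align}

\begin{proposition}
\label{p:gram}
If $\sigma_4<\infty$, then $\|\tilde{\Sigma}-\Sigma\|_\infty\leq\gamma$ with probability at
least $1-2\delta$.
\end{proposition}

\subsection{TRUNCATION}
Let $S=\{i:\hat{w}_i\geq1/(2n)\}$. The rounded weights are $\hat{w}_i'=1/n$ for $i\in S$ and
$\hat{w}_i'=0$ otherwise.

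\subsection{WEIGHTED-PENALIZED-HUBER-REGRESSION}
Let $H(t)=t^2/2$ for $|t|\leq1$ and $H(t)=|t|-1/2$ for $|t|>1$, and let $h=H'$. The rescaled
loss $\ell(t)=L^2H(t/L)$ is convex and $L$-Lipschitz, and equals $t^2/2$ on $[-L,L]$.
The estimator $\hat{\vecbeta}$ is any minimizer over $\R^d$ of the convex, coercive function
\begin{align}
Q(\vecbeta)
=\sum_{i=1}^n\lambda_o^2H\Big(n\hat{w}_i'\frac{y_i-\tilde{\vecX}_i^\top\vecbeta}{\lambda_o\sqrt{n}}\Big)
+\lambda_s\|\vecbeta\|_1
=\frac1n\sum_{i\in S}\ell(y_i-\tilde{\vecX}_i^\top\vecbeta)+\lambda_s\|\vecbeta\|_1.
\end{align}

\subsection{Results}
\label{sec:results}
We use the following part of Assumption 2.1 of \cite{Sas22}.\footnote{We read \cite{Sas22} as
its proofs do. The pairs $(\vecx_i,\xi_i)$ are i.i.d., the minimum in PRUNING involves $|x|$,
and $h$ is the derivative of $H$ (the two cases of $h$ are interchanged in the displayed
formula there).}

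\begin{assumption}
\label{a}
The pairs $(\vecx_i,\xi_i)$ are i.i.d., and
\begin{itemize}
\item[(i)] $\Sigma$ is finite, $\lambda_\Sigma>0$, and
$\E(\vecx_1^\top\vecv)^4\leq K^4\{\E(\vecx_1^\top\vecv)^2\}^2$ for all $\vecv\in\R^d$;
\item[(ii)] $\E|\xi_1|\leq\sigma$;
\item[(iii)] $\E\{h(\xi_1/L)\,\vecx_1\}=0$.
\end{itemize}
\end{assumption}

The costs of pruning, sampling and contamination are measured, respectively, by
\begin{align}
e_1=\frac{\sigma_2\sigma_4^2}{\tau^2},\qquad
e_2=\sigma_2\sqrt{q}+\tau q,\qquad
e_3=\sqrt{\frac{o}{n}\Big(\lambda_*+\frac{c_{suc}\rho^2}{s}\Big)}
+\sqrt{\varepsilon\Big(\gamma+\frac{\rho^2}{s}\Big)},
\end{align}
where $c_{suc}\geq1$ is the constant that sets $\tau_{suc}$ below.

\begin{theorem}
\label{t:main}
Under Assumption \ref{a}, let $\tau>0$ and $c_{suc}\geq1$ be arbitrary, and let
\begin{gather}
\label{cond1}
\frac{o}{n}\leq\varepsilon<\frac12,\qquad
\lambda_*\geq\frac{\gamma}{1-\varepsilon},\qquad
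\tau_{suc}=\frac{c_{suc}\rho^2r^2}{1-\varepsilon},\\
\label{cond2}
L\geq4K^4(\sigma+\lambda_\Sigma r),\qquad
\lambda_s\geq6L(e_1+e_2+e_3),\qquad
r\geq\frac{28\sqrt{s}\,\lambda_s}{\lambda_\Sigma^2}.
\end{gather}
Then, with probability at least $1-3\delta$, COMPUTE-WEIGHT does not fail and
\begin{align}
\label{result}
\|\hat{\vecbeta}-\vecbeta^*\|_2\leq r,\qquad
\|\Sigma^{\frac12}(\hat{\vecbeta}-\vecbeta^*)\|_2\leq\lambda_\Sigma r,\qquad
\|\hat{\vecbeta}-\vecbeta^*\|_1\leq7\sqrt{s}\,r.
\end{align}
\end{theorem}

\begin{remark}[Theorem 2.1 of \cite{Sas22} is a special case]
That theorem asserts the first bound in \eqref{result} with probability at least $1-3\delta$.
Let $r_o=\sqrt{o/n}$, $r_d=\sqrt{\log(d)/n}$ and $r_\delta=\sqrt{\log(1/\delta)/n}$, so that
$q=r_d^2+r_\delta^2$. Let $\sigma_8^8$ be the eighth-moment bound assumed there, and put
\begin{align*}
\lambda_*'&=\frac{1}{1-\varepsilon}
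\Big\{\sqrt2\,\sigma_4^2(r_d+r_\delta)+\tau^2q+\frac{2\sigma_4^4}{\tau^2}\Big\},\\
\Lambda&=\Big[\frac{\sigma_2\sigma_4^2+\sigma_8^8+1}{\tau^2}\Big]
+\Big[(\sigma_2+1)(r_d+r_\delta)+\tau q\Big]\\
&\qquad+\Big[(\sqrt{\lambda_*}+\sqrt{\lambda_*'})r_o+\sqrt{\lambda_*'\varepsilon}
+\frac{\rho}{\sqrt{s}}(\sqrt{c_{suc}}\,r_o+\sqrt{\varepsilon})\Big].
\end{align*}
Its hypotheses include Assumption \ref{a}, the first and third conditions of \eqref{cond1},
$\lambda_\Sigma\leq1$, and
\begin{align*}
\lambda_*\geq\lambda_*',\qquad
L\geq\frac{300K^4\rho^4(\sigma+1)}{\lambda_\Sigma^4},\qquad
\lambda_s\geq c_sL\Lambda,\qquad
\frac{C_s\sqrt{s}\,(\lambda_s+L\Lambda)}{\lambda_\Sigma^2}\leq r\leq1,
\end{align*}
where $c_s\geq6$ and $C_s\geq300$. From $\sqrt{q}\leq r_d+r_\delta$, we have
$\lambda_*'\geq\gamma/(1-\varepsilon)$, and the three brackets of $\Lambda$ are at least
$e_1$, $e_2$ and $e_3$, respectively. Moreover, $\rho\geq\lambda_\Sigma$ and
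$\lambda_\Sigma r\leq1$. Hence \eqref{cond1} and \eqref{cond2} hold. The remaining hypotheses,
among them all five lower bounds on $\tau$, are not needed.
\end{remark}

\begin{remark}[Derivation of Theorem \ref{t:intro}]
\label{rem:rate}
Independence and $\E\vecx_1=0$ give (iii) of Assumption \ref{a}. Choose
\begin{align*}
\tau=\sigma_4q^{-1/4},\qquad\varepsilon=o/n,\qquad\lambda_*=2\gamma,\qquad c_{suc}=2,\qquad
L=8K^4\sigma,
\end{align*}
and define $\lambda_s$, $r$ and $\tau_{suc}$ by equality in their conditions in \eqref{cond2}
and \eqref{cond1}. We have $K\geq1$, $\sigma_2\leq\sigma_4\leq K\rho$ and $s\sqrt{q}\leq1$.
Therefore
\begin{align*}
\gamma=4\sigma_4^2\sqrt{q}\leq\frac{4K^2\rho^2}{s},\qquad
e_1+e_2\leq3K\rho\sqrt{q},\qquad
\sqrt{s}\,e_3\leq(\sqrt{10}+\sqrt5)K\rho\sqrt{\frac{o}{n}}.
\end{align*}
Thus $\sqrt{s}(e_1+e_2+e_3)\leq6K\rho\alpha$, which gives
$r\leq C\sigma\alpha/\lambda_\Sigma$. Finally, $C\alpha\leq1$ implies $\varepsilon<1/2$ and
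$\lambda_\Sigma r\leq\sigma$, so all conditions of Theorem \ref{t:main} hold.
\end{remark}

\section{Key propositions}
\label{sec:key}
Throughout this section, the hypotheses of Theorem \ref{t:main} are in force. Define
\begin{align}
R=7\sqrt{s}\,r,\qquad
\mc{B}=\{\vecv\in\R^d:\ \|\Sigma^{\frac12}\vecv\|_2\leq\lambda_\Sigma r,\ \|\vecv\|_1\leq R\}.
\end{align}
Every $\vecv\in\mc{B}$ has $\|\vecv\|_2\leq r$, so \eqref{result} says that
$\hat{\vecbeta}-\vecbeta^*\in\mc{B}$.

Let $D(a,b)=\ell(a-b)-\ell(a)$. This function is $L$-Lipschitz in $b$, and
$|D(a,b)|\leq L|b|$ whatever the value of $a$. The increments of the observed loss and of the
$i$-th clean loss are
\begin{align}
F(\vecv)=\frac1n\sum_{i\in S}D(y_i-\tilde{\vecX}_i^\top\vecbeta^*,\tilde{\vecX}_i^\top\vecv),
\qquad
f_i(\vecv)=D(\zeta_i,\tilde{\vecx}_i^\top\vecv),
\end{align}
where $\zeta_i=\xi_i+(\vecx_i-\tilde{\vecx}_i)^\top\vecbeta^*$. The functions $f_1,\dots,f_n$
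are i.i.d. and do not depend on the adversary. The next three propositions bound $\E f_1$ from
below, pass from $\E f_1$ to the average of the $f_i$, and pass from that average to $F$.

\begin{proposition}
\label{p:mean}
For every $\vecv\in\mc{B}$,
\begin{align}
\E f_1(\vecv)\geq\frac14\|\Sigma^{\frac12}\vecv\|_2^2-LRe_1.
\end{align}
\end{proposition}

\begin{proposition}
\label{p:dev}
With probability at least $1-\delta$, simultaneously for all $\vecv\in\mc{B}$,
\begin{align}
\frac1n\sum_{i=1}^nf_i(\vecv)\geq\E f_1(\vecv)-4LRe_2.
\end{align}
\end{proposition}

\begin{proposition}
\label{p:out}
If $\|\tilde{\Sigma}-\Sigma\|_\infty\leq\gamma$, then COMPUTE-WEIGHT does not fail and, for
every $\vecv\in\mc{B}$,
\begin{align}
F(\vecv)\geq\frac1n\sum_{i=1}^nf_i(\vecv)-2LRe_3.
\end{align}
\end{proposition}

\subsection{Proof of the main theorem}
We work on the intersection of the events in Propositions \ref{p:gram} and \ref{p:dev}. It has
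probability at least $1-3\delta$ and depends only on the clean sample. Let
$G(\vecv)=Q(\vecbeta^*+\vecv)-Q(\vecbeta^*)$, and let $J$ be the support of $\vecbeta^*$.
For $\vecv\in\mc{B}$,
\begin{align*}
\|\vecbeta^*+\vecv\|_1-\|\vecbeta^*\|_1\geq\|\vecv\|_1-2\sum_{j\in J}|v_j|
\geq\|\vecv\|_1-2\sqrt{s}\,r=\|\vecv\|_1-\frac27R.
\end{align*}
By \eqref{cond2}, the error terms in Propositions \ref{p:mean}--\ref{p:out} add up to at most
$\frac23\lambda_sR$. Since $\frac23+\frac27=\frac{20}{21}$, we obtain
\begin{align}
\label{lower}
G(\vecv)\geq\frac14\|\Sigma^{\frac12}\vecv\|_2^2+\lambda_s\|\vecv\|_1-\frac{20}{21}\lambda_sR
\qquad(\vecv\in\mc{B}).
\end{align}
On the boundary of $\mc{B}$, either the second term of \eqref{lower} equals $\lambda_sR$, or
the first equals $\lambda_\Sigma^2r^2/4$, which is at least $\lambda_sR$ by \eqref{cond2}.
So $G\geq\lambda_sR/21$ on the boundary.

If $\vecv\notin\mc{B}$, then $\eta\vecv$ lies on the boundary for some $\eta\in(0,1)$.
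Convexity and $G(0)=0$ give $G(\vecv)\geq G(\eta\vecv)/\eta>\lambda_sR/21>0$.
As $G(\hat{\vecbeta}-\vecbeta^*)\leq0$, we conclude that
$\hat{\vecbeta}-\vecbeta^*\in\mc{B}$. \qed

\begin{remark}
Neither convex program has to be solved exactly. The argument applies to any
$\hat{\vecw}\in\Delta$ with $\Phi(\hat{\vecw})\leq\tau_{suc}$, and to any $\hat{\vecbeta}$
with $Q(\hat{\vecbeta})\leq\min Q+\lambda_sR/21$.
\end{remark}

\section{Proofs}
\label{sec:proofs}
We quote two standard inequalities.

\emph{Bernstein's inequality} \cite[Theorem 2.10]{BLM13}. If $W_1,\dots,W_n$ are i.i.d. with
$|W_1|\leq b$ and $\E W_1^2\leq\nu^2$, then for $t>0$,
\begin{align}
\label{bernstein}
\Prob\Big\{\Big|\frac1n\sum_{i=1}^nW_i-\E W_1\Big|>\nu\sqrt{2t}+\frac{bt}{3}\Big\}\leq2e^{-nt}.
\end{align}

\emph{Contraction principle} (\cite[Theorem 11.6]{BLM13}, due to Ledoux and Talagrand
\cite{LT91}). Let $a_1,\dots,a_n$ be independent uniform signs, let $T\subset\R^n$ be a bounded
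set containing $0$, and let $\varphi_i:\R\to\R$ be $1$-Lipschitz with $\varphi_i(0)=0$.
Then for $t>0$,
\begin{align}
\label{contraction}
\E\exp\Big(t\sup_{\vecz\in T}\sum_{i=1}^na_i\varphi_i(z_i)\Big)
\leq\E\exp\Big(t\sup_{\vecz\in T}\sum_{i=1}^na_iz_i\Big).
\end{align}

\subsection{Proof of Proposition \ref{p:gram}}
\begin{proof}
From \eqref{clip} and H\"older's inequality, for all $j,k$,
\begin{align*}
|\E\tilde{\Sigma}_{jk}-\Sigma_{jk}|
\leq\E|x_{1j}||x_{1k}-\tilde{x}_{1k}|+\E|x_{1k}||x_{1j}-\tilde{x}_{1j}|
\leq\frac{\sigma_4^4}{2\tau^2}.
\end{align*}
Apply \eqref{bernstein} to $W_i=\tilde{x}_{ij}\tilde{x}_{ik}$ with $b=\tau^2$,
$\nu=\sigma_4^2$ and $t=2q$, and take a union bound over $j,k$. Outside an event of probability
at most $2d^2e^{-2nq}=2\delta^2\leq2\delta$, we have
\begin{align*}
\|\tilde{\Sigma}-\Sigma\|_\infty
\leq2\sigma_4^2\sqrt{q}+\frac23\tau^2q+\frac{\sigma_4^4}{2\tau^2}\leq\gamma,
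\end{align*}
where the last step uses $\sigma_4^2\sqrt{q}\leq\tau^2q/4+\sigma_4^4/\tau^2$.
\end{proof}

\subsection{Proofs of the propositions in Section \ref{sec:key}}

\subsubsection{Proof of Proposition \ref{p:mean}}
\begin{proof}
We drop the sample index and put $u=\vecx^\top\vecv$, so that
$\E u^2=\|\Sigma^{\frac12}\vecv\|_2^2\leq\lambda_\Sigma^2r^2$.

First, we remove the pruning. Let $A$ be the event that $|x_j|>\tau$ for some $j$ in the
support of $\vecbeta^*$. Outside $A$ we have $\zeta=\xi$. Hence, by the Lipschitz property of
$D$,
\begin{align}
\label{unprune}
f(\vecv)\geq D(\zeta,u)-L|(\vecx-\tilde{\vecx})^\top\vecv|
\geq D(\xi,u)-2L|u|\ind_A-L|(\vecx-\tilde{\vecx})^\top\vecv|.
\end{align}
Markov's inequality gives $\Prob(A)\leq s\sigma_4^4/\tau^4$. From the Cauchy--Schwarz
inequality, $\lambda_\Sigma\leq\sigma_2$ and \eqref{clip},
\begin{align*}
2\E|u|\ind_A\leq2\lambda_\Sigma r\frac{\sqrt{s}\,\sigma_4^2}{\tau^2}\leq\frac27Re_1,\qquad
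\E|(\vecx-\tilde{\vecx})^\top\vecv|\leq R\max_j\frac{\E|x_j|^3}{4\tau^2}\leq\frac14Re_1.
\end{align*}
So \eqref{unprune} yields $\E f(\vecv)\geq\E D(\xi,u)-LRe_1$.

Second, we bound $\E D(\xi,u)$. Let $N$ be the event $|\xi|+|u|>L$. By Markov's inequality and
\eqref{cond2}, $\Prob(N)\leq(\sigma+\lambda_\Sigma r)/L\leq1/(4K^4)$. The quantity
$D(\xi,u)+\ell'(\xi)u$ is non-negative because $\ell$ is convex. Outside $N$ it equals $u^2/2$,
because $\xi$ and $\xi-u$ then lie in $[-L,L]$. Therefore
\begin{align*}
\E D(\xi,u)\stackrel{(a)}{=}\E\{D(\xi,u)+\ell'(\xi)u\}
\geq\frac12\big(\E u^2-\E u^2\ind_N\big)
\stackrel{(b)}{\geq}\frac12\E u^2\big(1-K^2\sqrt{\Prob(N)}\big)\geq\frac14\E u^2,
\end{align*}
where (a) is (iii) of Assumption \ref{a}, and (b) uses the Cauchy--Schwarz inequality and (i).
\end{proof}

\subsubsection{Proof of Proposition \ref{p:dev}}
\begin{proof}
All suprema below are over $\vecv\in\mc{B}$. Define
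\begin{align*}
g_i=\frac{f_i}{LR},\qquad Z=\frac12\sup\sum_{i=1}^n\{\E g_i(\vecv)-g_i(\vecv)\}.
\end{align*}
The $g_i$ are continuous and bounded by $\tau$ on $\mc{B}$. We must show that $Z/n\leq2e_2$
with probability at least $1-\delta$. Let $(g_i')$ be an independent copy of $(g_i)$, and let
$(a_i)$ be uniform signs, independent of each other and of everything else. For $t>0$,
\begin{align*}
\E e^{tZ}
&\stackrel{(a)}{\leq}\E\exp\Big(\frac t2\sup\sum_{i=1}^na_i\{g_i'(\vecv)-g_i(\vecv)\}\Big)
\stackrel{(b)}{\leq}\E\exp\Big(t\sup\sum_{i=1}^na_ig_i(\vecv)\Big)\\
&\stackrel{(c)}{\leq}\E\exp\Big(t\Big\|\sum_{i=1}^na_i\tilde{\vecx}_i\Big\|_\infty\Big)
\stackrel{(d)}{\leq}2\sum_{j=1}^d\{\E\cosh(t\tilde{x}_{1j})\}^n.
\end{align*}
Here (a) uses Jensen's inequality and the symmetry of $g_i'-g_i$. In (b) we split the supremum
and use $e^{(x+y)/2}\leq(e^x+e^y)/2$. For (c), write
$g_i(\vecv)=\varphi_i(\tilde{\vecx}_i^\top\vecv/R)$ with $\varphi_i(z)=D(\zeta_i,Rz)/(LR)$,
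apply \eqref{contraction} given the sample, and use $\|\vecv\|_1\leq R$. In (d) we bound a
maximum of $2d$ exponentials by their sum and use independence.

Choose $t$ by $1/t=\tau+\sigma_2/(2\sqrt{q})$, so that $t\tau<1$. The power series of $\cosh$
gives $\cosh z\leq1+z^2/\{2(1-|z|)\}$ for $|z|<1$. Hence
\begin{align*}
\E\cosh(t\tilde{x}_{1j})\leq1+\frac{t^2\sigma_2^2}{2(1-t\tau)}=1+t\sigma_2\sqrt{q},
\qquad\text{and so}\qquad
\E e^{tZ}\leq2d\,e^{nt\sigma_2\sqrt{q}}.
\end{align*}
From Markov's inequality and $\log(2d/\delta)\leq2nq$, with probability at least $1-\delta$,
\[
\frac Zn\leq\sigma_2\sqrt{q}+\frac{2q}{t}=2\sigma_2\sqrt{q}+2\tau q=2e_2.\qedhere
\]
\end{proof}

\subsubsection{Proof of Proposition \ref{p:out}}
\begin{proof}
The hypothesis gives
\begin{align}
\label{gramM}
\langle\tilde{\Sigma},M\rangle\leq\langle\Sigma,M\rangle+\gamma\|M\|_1
\leq\rho^2r^2+\gamma\|M\|_1\qquad(M\in\mathfrak{M}_r).
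\end{align}
Let $\vecw^\circ$ be the uniform weights on $\mc{I}$. As $|\mc{I}|\geq n(1-\varepsilon)$, we have
$\vecw^\circ\in\Delta$ and
$\sum_iw_i^\circ\tilde{\vecX}_i\tilde{\vecX}_i^\top\preceq\tilde{\Sigma}/(1-\varepsilon)$.
From \eqref{gramM} and \eqref{cond1}, $\Phi(\hat{\vecw})\leq\Phi(\vecw^\circ)\leq\tau_{suc}$,
so COMPUTE-WEIGHT does not fail. The number $m=n-|S|$ of discarded samples is at most
$2\varepsilon n$, because
\begin{align*}
1-\varepsilon=(1-\varepsilon)\sum_{i=1}^n\hat{w}_i\leq\frac{m}{2n}+\frac{n-m}{n}=1-\frac{m}{2n}.
\end{align*}

Let $\vecv\in\mc{B}$. Then $M=\vecv\vecv^\top$ belongs to $\mathfrak{M}_r$ and
$\|M\|_1\leq R^2$. Insert this matrix in $\Phi(\hat{\vecw})\leq\tau_{suc}$ and in
\eqref{gramM}. Since $1/n\leq2\hat{w}_i$ for $i\in S$, we obtain
\begin{align}
\label{second}
\frac1n\sum_{i\in S}(\tilde{\vecX}_i^\top\vecv)^2\leq2(\tau_{suc}+\lambda_*R^2),\qquad
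\frac1n\sum_{i=1}^n(\tilde{\vecx}_i^\top\vecv)^2\leq\rho^2r^2+\gamma R^2.
\end{align}
By \eqref{model}, the sums $nF(\vecv)$ and $\sum_if_i(\vecv)$ have the same terms for
$i\in S\cap\mc{I}$. The first has at most $o$ other terms, and the second has at most
$m+o\leq3\varepsilon n$. From $|D(a,b)|\leq L|b|$, the Cauchy--Schwarz inequality and
\eqref{second},
\begin{align*}
\Big|F(\vecv)-\frac1n\sum_{i=1}^nf_i(\vecv)\Big|
&\leq\frac Ln\sum_{i\in S\cap\mc{O}}|\tilde{\vecX}_i^\top\vecv|
+\frac Ln\sum_{i\notin S\cap\mc{I}}|\tilde{\vecx}_i^\top\vecv|\\
&\leq L\sqrt{\frac{2o}{n}(\tau_{suc}+\lambda_*R^2)}+L\sqrt{3\varepsilon(\rho^2r^2+\gamma R^2)}
\leq2LRe_3,
\end{align*}
where the last step uses $\tau_{suc}\leq2c_{suc}\rho^2r^2$ and $2r^2\leq R^2/s$.
\end{proof}

\end{document}
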